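# Potts model, one-against-all cuts and lower bounds on the number of maxflows

Claude

*Autonomous unpublished manuscript*

## Abstract

Gridchyn and Kolmogorov showed that the $k$ one-against-all cuts in Kovtun's method for the Potts energy can be computed with $O(\log k)$ maxflows. We study how far this speed-up extends. For one-against-all problems with label-dependent smoothness we attach an interval to each label, and let $\nu$ be the largest number of pairwise disjoint intervals. We show that $O(\nu\log k)$ maxflows suffice. This extends the logarithmic bound to all symmetric non-negative pairwise terms with zero diagonal.

Conversely, suppose that satisfiability of polynomial-size circuits needs essentially exhaustive search. Then for compactly given unary terms and $\nu\ge k^{\Omega(1)}$, the time of $\nu^{1-\delta}$ maxflows does not suffice for any $\delta>0$. Under the same hypothesis and input format, the time of $k^{1-\delta}$ maxflows does not suffice to find *any* local minimum of alpha expansion, even on an 8-connected grid. For algorithms that see the edge weights only through minimum cuts we prove unconditional bounds. In that model, $1+\log_2k$ maxflows on the pixel set is optimal for Kovtun's method when $k\ge4$ is a power of two.

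## 1. Introduction

This paper asks how many maxflow computations are needed by the standard methods for the Potts energy with $k$ labels. A common pipeline has two phases. Kovtun's method [10] first fixes a part of an optimal solution by solving one cut problem per label. Alpha expansion [4] then handles the remaining nodes, with one cut problem per label in each sweep. Gridchyn and Kolmogorov [7] reduced the first phase to $\lceil1+\log_2k\rceil$ maxflows, using an algorithm for tree metrics with $T$-convex unary terms.

One may hope to carry this speed-up to other pairwise terms, to the second phase, or to non-convex unary terms. Our main contribution concerns the first direction. For a two-parameter family of pairwise terms we identify the quantity that governs the number of maxflows, with a conditional lower bound on time and an unconditional one in a black-box model. The boundary is sharp. If all labels share a regularization parameter, $O(\log k)$ maxflows are enough. If their parameters are distinct, even very slightly, the lower bounds are $k^{1-o(1)}$. We also give negative answers in the other two directions.

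The difficulty is that each node prefers only one label, which tends to keep the $k$ cuts apart. We construct a graph in which tiny differences between the parameters are amplified until one node lies in all the cuts. With such a node, the cuts can evaluate any Boolean circuit on many different inputs.

**Other related work.** Divide-and-conquer schemes similar to [7] are known for multiflows [8] and for isolating cuts [14, 2]. LogCut [13] is a heuristic that aims at logarithmic dependence on $k$ for the whole minimization.

The closest lower bounds that we know are those of Abboud, Vassilevska Williams and Yu [3] and of Krauthgamer and Trabelsi [11]. They reduce CNF satisfiability problems to batches of directed maxflow problems with shared terminals. In the one-against-all setting no shared source is available, and for alpha expansion the algorithm may return any local minimum.

We borrow several ideas. Splitting the variables into two groups is due to Williams [16]. Simulating a circuit by decreasing capacities goes back to Goldschlager et al. [6]. Abboud et al. [1] based polynomial lower bounds on satisfiability beyond CNF. Section 6 adapts the dimension counting used for linear decision trees [18].

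## 2. Preliminaries

Let $\mathcal L$ be a set of $k$ labels. The Potts energy on a graph $(V,E)$ with weights $\lambda_{ij}\ge0$ is

$$f(x)=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}[x_i\ne x_j].$$

Put $g_i(a)=f_i(a)-\min_{b\ne a}f_i(b)$, so that $g_i(a)+g_i(b)\ge0$ for $a\ne b$. We write $\mathrm{cut}_\lambda(S)$ for the weight of the edges leaving $S$.

**Theorem 1** ([7], Theorem 4 and Section 4). *For any $\mathcal A\subseteq\mathcal L$ and non-negative edge weights $\mu$, one can find pairwise disjoint sets $P_a$, $a\in\mathcal A$, such that $P_a$ minimizes $\sum_{i\in S}g_i(a)+\mathrm{cut}_\mu(S)$. This takes $\lceil1+\log_2|\mathcal A|\rceil$ maxflows on graphs of the original size.*

**One-against-all problems.** Give each label $a$ an interval $I_a=[p_a,q_a]$ with $0\le p_a\le q_a$, and define

$$h^a(S)=\sum_{i\in S}g_i(a)+\sum_{\{i,j\}\in E}\lambda_{ij}\,\varphi_a(|S\cap\{i,j\}|),\tag{1}$$

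where $\varphi_a(0)=0$, $\varphi_a(1)=q_a$ and $\varphi_a(2)=q_a-p_a$. Thus a node $i$ that joins $S$ gains $p_a\lambda_{ij}$ for each neighbor $j$ inside $S$, and pays $q_a\lambda_{ij}$ for each neighbor outside.

The function $h^a$ is submodular, so it has a smallest minimizer $S_a$. The case $p_a=q_a=1$ is Kovtun's method for the Potts energy. The case $p_a=q_a=w_a$ gives each label its own regularization parameter. Let $\nu$ be the largest number of labels with pairwise disjoint intervals.

**Running times.** A unary term is *simple* if $f_i(a)=\gamma_i[a\ne c_i]$ with $\gamma_i\ge0$. Then $g_i(c_i)=-\gamma_i$, and $g_i(a)=\gamma_i$ for all other labels. Such a term is given by the pair $(c_i,\gamma_i)$. An instance with simple terms has size $m=|V|+|E|+k$, and its data are integers of at most $B$ bits.

One maxflow takes time $m^{1+o(1)}B^{O(1)}$ [5]. We say that an algorithm *beats $t$ maxflows* if it runs in time $t^{1-\delta}m^{1+o(1)}B^{O(1)}$ for some constant $\delta>0$. It may be randomized with bounded error, and it need not use flows.

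**Hypothesis (C).** *For every $\delta>0$ there is a $c$ such that satisfiability of Boolean circuits with $N$ inputs and $N^c$ gates cannot be decided in randomized time $O(2^{(1-\delta)N})$.*

We do not assume the Exponential Time Hypothesis or its strong form, which recent manuscripts refute (see [12]). Hypothesis (C) concerns unrestricted circuits of arbitrary polynomial size. A deterministic refutation of it would give $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [17].

**Theorem 2.**

*(a) For arbitrary unary terms, all sets $S_a$ can be computed with $\nu\lceil2+\log_2k\rceil$ maxflows on graphs of the original size.*

*(b) For each $k$ fix any family of $k$ intervals with integer endpoints of $(\log k)^{O(1)}$ bits. Suppose that the family is computable in time $k^{O(1)}$ and has $\nu\ge k^{\Omega(1)}$. Under (C), no algorithm for these families and simple unary terms beats $\nu$ maxflows. This holds even for deciding whether a given node lies in some $S_a$.*

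For example, (b) applies to $p_a=q_a=k^{10}+a$ for $a=1,\dots,k$. These parameters agree up to a factor of $1+k^{-9}$, yet $\nu=k$.

**Corollary 3.** *If all pairwise terms of an energy satisfy $f_{ij}(a,b)=f_{ij}(b,a)\ge0$ and $f_{ij}(a,a)=0$, then the $k$ auxiliary problems of Kovtun's one-against-all method can be solved with $\lceil2+\log_2k\rceil$ maxflows.*

This includes the truncated linear and truncated quadratic models.

We turn to the second phase. An *expansion* changes any set of nodes to one label. A *swap* redistributes two labels among the nodes that carry them [4]. Call a labeling *stable* if no expansion lowers its energy, or if no swap does. Either condition suffices below.

**Theorem 4.** *Under (C), no algorithm beats $k$ maxflows for either of the following tasks, even on 8-connected grids with non-negative weights and simple unary terms:*

*(a) finding a stable labeling of the Potts energy;*

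*(b) minimizing $\sum_if_i(x_i)+\sum_{\{i,j\}}\lambda_{ij}|x_i-x_j|$ over $x\in\{1,\dots,k\}^V$.*

Part (b) matches Ishikawa's construction [9], which uses one graph of size $O(km)$. So under (C) the convexity assumption of [7] cannot be dropped even on a chain, where the problem remains polynomial.

**Black-box algorithms.** Such an algorithm is given everything except the real weights $\lambda$, and makes adaptive queries. A query is a directed network with a source, a sink and $n'\ge1$ other nodes. Its capacities are affine functions of $\lambda$, and in every run they must be non-negative at the actual input. The answer is the smallest source side of a minimum cut.

A query costs $n'/|V|$, and all other computation is free. The algorithm of [7], with each $u_i$ taken at an endpoint of its allowed range, has cost at most $\lceil1+\log_2k\rceil$. A sweep of alpha expansion has cost at most $k$.

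**Theorem 5.** *Fix $k\ge3$ and $\varepsilon<1/2$, and let $|V|\to\infty$. A randomized black-box algorithm with error probability at most $\varepsilon$ has worst-case cost at least*

*(a) $\log_2(k+1)-o(1)$ for Kovtun's method on the Potts energy;*

*(b) $\Omega(\nu/B_0)$ for computing the sets $S_a$, for any intervals with $B_0$-bit integer endpoints and $\nu>4(B_0+1)$;*

*(c) $(1-2\varepsilon)(k-1)-o(1)$ for finding a stable labeling of the Potts energy.*

By (a), if $k$ is a power of two and each query has at most $|V|$ non-terminal nodes, then none of the $1+\log_2k$ maxflows of [7] can be saved.

Section 3 proves the upper bounds. Section 4 contains the main construction and proves Theorem 2(b). Sections 5 and 6 prove Theorems 4 and 5.

## 3. Algorithm for intersecting intervals

**Proof of Theorem 2(a).** There are $\nu$ points that together meet all the intervals: repeatedly take the smallest right endpoint and delete the intervals containing it. It therefore suffices to treat a set $\mathcal A$ of labels whose intervals share a point $\rho$.

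For $a\in\mathcal A$ write $h^a=\tilde h^a+e^a$, where

$$\tilde h^a(S)=\sum_{i\in S}g_i(a)+\rho\,\mathrm{cut}_\lambda(S).$$

An edge with zero, one or two ends in $S$ contributes $\lambda_{ij}$ times $0$, $q_a-\rho$ or $q_a-p_a$ to $e^a(S)$. These values are non-decreasing, so $e^a$ is monotone.

Theorem 1 gives disjoint minimizers $P_a$ of the functions $\tilde h^a$. By submodularity,

$$\tilde h^a(S_a\cap P_a)\le\tilde h^a(S_a)+\tilde h^a(P_a)-\tilde h^a(S_a\cup P_a)\le\tilde h^a(S_a).$$

Since $e^a$ is monotone, $h^a(S_a\cap P_a)\le h^a(S_a)$. Hence $S_a\subseteq P_a$.

When $h^a$ is restricted to subsets of $P_a$, the edges leaving $P_a$ become unary terms. The restricted problems live on disjoint subgraphs, so one more maxflow solves them all. ∎

**Proof of Corollary 3.** Fix an edge, and let $p_a=\min_{b\ne a}f_{ij}(a,b)$ and $q_a=\max_{b\ne a}f_{ij}(a,b)$. Kovtun's auxiliary term ([15], eq. (14)) equals $p_a-q_a$, $p_a$ or $0$ when zero, one or two ends have label $a$. Up to a constant, this is $\varphi_a$.

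Any two intervals $I_a,I_b$ of this edge contain $f_{ij}(a,b)$, so all of them share a point $\rho_{ij}$. The preceding proof works edge by edge, with the weights $\rho_{ij}$ in place of $\rho\lambda_{ij}$. ∎

## 4. Lower bound for disjoint intervals

Suppose that all endpoints are integers below $2^{B_0}$ and that $\nu>4(B_0+1)$. Let $K\ge4$ be the largest power of two with $(B_0+1)K<\nu$.

Take $\nu$ disjoint intervals and discard the leftmost. The others have $p_a\ge1$, and the product of their ratios $q_a/p_a$ is below $2^{B_0}$. Since $(1+1/K)^K\ge2$, fewer than $B_0K$ of these ratios exceed $1+1/K$. We can thus select $K$ labels with $q_a/p_a\le1+1/K$. Name them $\mathcal K=\{1,\dots,K\}$ from left to right. For $a,b\in\mathcal K$ we have

$$q_b+1\le p_a\quad(b<a),\qquad\qquad tp_a>(t-1)q_a\quad(1\le t\le K).\tag{2}$$

All our nodes will have $c_v\in\mathcal K$. For $a\notin\mathcal K$ this gives $h^a\ge0$, so $S_a=\emptyset$.

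### 4.1. Schemes

A *scheme* is an acyclic digraph with non-negative integer arc weights $w_{uv}$ and a simple integer unary term at each node. In topological order, define

$$G_v(a)=-g_v(a)+\sum_{u\to v}w_{uv}\big(p_a[a\in A_u]-q_a[a\notin A_u]\big),\qquad A_v=\{a\in\mathcal K:G_v(a)>0\}.$$

We require $G_v(a)\ne0$ for all $a\in\mathcal K$, and say that $v$ *computes* $A_v$.

In a scheme, influence travels in one direction. Scaling achieves the same in an undirected graph.

**Lemma 6.** *Let $Q=\max_aq_a$, and choose integers $\kappa_v\ge1+Q\sum_{v\to z}\kappa_zw_{vz}$. Multiply the unary term of each node $v$ and the weights of its incoming arcs by $\kappa_v$, and forget the directions. In the resulting instance, $S_a=\{v:a\in A_v\}$ for every $a\in\mathcal K$.*

*Proof.* Suppose a minimizer of $h^a$ differs from this set. Let $v$ be the first node in topological order where they differ, and move $v$ to the other side. Its unary term and incoming arcs lower $h^a$ by $\kappa_v|G_v(a)|\ge\kappa_v$. Its outgoing arcs raise $h^a$ by at most $\kappa_v-1$. This contradicts minimality. ∎

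If the scheme has depth $d$ and total arc weight $W$, the smallest choice satisfies $\kappa_v\le(1+QW)^d$.

We use three kinds of nodes.

- A *source* has no incoming arcs, $c_v=b$ and $\gamma_v=1$. It computes $\{b\}$.
- A *majority node* has $\gamma_v=0$ and total incoming weight $2t-1$, where $t\le K$. It computes the set of labels supported by incoming weight at least $t$. Indeed, such labels have $G_v(a)\ge tp_a-(t-1)q_a>0$ by (2). The others have $G_v(a)\le(t-1)p_a-tq_a<0$.
- An *extension node* has one incoming arc, of weight 2, from a node computing a set $A$. It has $c_v=b$ and $\gamma_v=2q_b+1$, where $b$ is smaller than all labels in $A$. It computes $A\cup\{b\}$. Indeed, $G_v(b)=1$, and (2) gives $G_v(a)=2p_a-2q_b-1\ge1$ for $a\in A$. For all other labels $G_v$ is negative.

The extension node is where the cuts begin to overlap, which Theorem 1 rules out for the Potts case. A chain of extension nodes would compute $\mathcal K$, but its depth would make the weights in Lemma 6 exponential in $K$. The next lemma avoids this.

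**Lemma 7.** *There is a scheme with $O(K\log K)$ nodes and arcs, and depth $O(\log K)$, that has nodes computing $\mathcal K$, $\emptyset$ and all singletons. One further majority node can compute any prescribed non-empty subset of $\mathcal K$, or the union or intersection of two computed sets.*

*Proof.* Start with the sources, and merge consecutive blocks of labels along a balanced binary tree. Let $A'$ and $A$ be adjacent blocks of size $t$, with $A'$ to the left. For each $b\in A'$ create an extension node computing $A\cup\{b\}$. Feed these $t$ nodes into a majority node with weight 1 each. Also feed in the node for $A'$, with weight $t-1$.

A label of $A$ has support $t$. A label of $A'$ has support $1+(t-1)=t$. All other labels have support 0. So the new node computes $A\cup A'$. Each level of the tree adds $O(K)$ nodes and arcs and increases the depth by two. The root computes $\mathcal K$.

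The majority of three distinct singletons is $\emptyset$. To compute a set $A$ of size $t\ge1$, use weight 1 from each $\{a\}$ with $a\in A$, and weight $t-1$ from $\mathcal K$. Finally, $A\cup A'=\mathrm{maj}(A,A',\mathcal K)$ and $A\cap A'=\mathrm{maj}(A,A',\emptyset)$. ∎

### 4.2. Proof of Theorem 2(b)

Let $C$ be a circuit with $N$ inputs and $N^c$ gates. By at most doubling its size, we may assume that it consists of binary AND and OR gates over literals.

Take $k=\lceil2^{\alpha N}\rceil$. Here $0<\alpha\le1/2$ is a constant small enough that the intervals and $\mathcal K$ can be found in time $O(2^{N/2})$. Then $K=2^\ell=\nu/N^{O(1)}$ and $\ell\le N/2$. Identify $\mathcal K$ with the assignments to the first $\ell$ inputs.

Begin with the scheme of Lemma 7. For each literal on the first $\ell$ inputs, add a node computing the set of assignments that make it true. For each assignment to the other $N-\ell$ inputs, add a copy of $C$. In the copy, gates become intersections and unions, and constants become $\emptyset$ and $\mathcal K$. Join the outputs of all copies by a balanced tree of unions with root $z$.

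The circuit is satisfiable if and only if $A_z\ne\emptyset$. By Lemma 6, this holds if and only if $z$ lies in some $S_a$.

The instance has size $m=2^NN^{O(1)}/\nu$. The scheme has depth $N^{O(1)}$, so $B=N^{O(1)}$. An algorithm that beats $\nu$ maxflows would therefore decide satisfiability in time $2^{N+o(N)}/\nu^\delta$, including the construction (we may assume $\delta\le1$). We have $\nu\ge2^{\Omega(N)}$ with a constant independent of $c$. This contradicts (C). ∎

## 5. Expansion moves and non-convex unary terms

A move is accepted according to the value of a cut. We therefore need a simulation in which the minimum value depends on the label only through the output of the circuit.

### 5.1. Cuts with a prescribed value

Let $C$ be as above. Now put $\ell=\lfloor N/2\rfloor$ and $K=2^\ell$, and identify $\{1,\dots,K\}$ with $\{0,1\}^\ell$. Define $C'(a)=\bigvee_yC(a,y)$ by a balanced tree over copies of $C$. This circuit has size $2^{N/2}N^{O(1)}$ and depth $N^{O(1)}$.

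Call its inputs and gates *signals*. We may assume that every gate is the AND of two earlier signals, each possibly negated, and that the output is a gate. Constants come from the AND of an input with its negation. For each signal $v$ put $\kappa_v=3+8\sum_{v'}\kappa_{v'}$, where $v'$ runs over the gates reading $v$.

We build a graph on $U\cup\{s,r\}$ with rewards $\beta_i^a\ge0$ for $i\in U$ and $a\in\{0,\dots,K\}$. Each signal $v$ is represented by nodes $v^+$ and $v^-$, standing for $v$ and its negation.

- For an input $v$, both nodes are new. Each has $\beta^0=\kappa_v$. It has $\beta^a=2\kappa_v$ if its literal is true under $a$.
- For a gate $v$ reading $u$ and $w$, create eight nodes, one for each triple in $\{u^+,u^-\}\times\{w^+,w^-\}\times\{s,r\}$. Join each to the three members of its triple by edges of weight $\kappa_v$. If $v=u^\sigma\wedge w^{\sigma'}$, let $v^+$ be the node of $(u^\sigma,w^{\sigma'},r)$ and $v^-$ the node of $(u^{-\sigma},w^{-\sigma'},s)$.
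- The node $z=v^+$ of the output gate has $\beta_z^a=2$ for all $a\ge1$.

All other rewards are zero. For $a\ge1$ and sets $S$ with $s\in S$, $r\notin S$, let

$$\Phi^a(S)=\mathrm{cut}(S)-\sum_{i\in U\cap S}\beta_i^a-\sum_{i\in U\setminus S}\beta_i^0.$$

**Lemma 8.** *We have $\min_S\Phi^a(S)=\tau-2C'(a)$, where $\tau=6\sum_{\text{gates}}\kappa_v-3\sum_{\text{inputs}}\kappa_v$.*

*Proof.* We claim that a minimizer contains exactly the true input literals, and puts each gate node on the majority side of its triple. Otherwise, move the first offending node in topological order, and let $v$ be its signal. Its input rewards or its three defining edges gain at least $\kappa_v$. The edges to later gates and the reward of $z$ lose at most $\kappa_v-1$. This proves the claim.

By induction, $v^+\in S$ exactly when $v$ is true, and $v^-\in S$ exactly when $v$ is false. The eight triples of a gate therefore show all eight patterns of membership in $S$. Six patterns are not unanimous, and each of them cuts one edge. So a gate contributes $6\kappa_v$. An input contributes $-3\kappa_v$, and the reward of $z$ contributes $-2C'(a)$. ∎

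A reward $\beta$ for label $c$ is the simple term $\beta[x_i\ne c]$, up to a constant. A node may carry many such terms. The next lemma spreads them over the pixels of a grid.

Suppose an energy is given as a list of $L$ terms, each an edge or a simple unary term. A node is *active* from the first term in which it occurs to the last.

**Lemma 9.** *Suppose that at most $w$ nodes are active at each position. Then there is an instance on the 8-connected $2w\times2L$ grid, with one simple term per pixel, in which each node is represented by a set of pixels. Labelings that are constant on these sets have the original energy. Every minimizer is of this form, and in the Potts case so is every stable labeling.*

*Proof.* Split the grid into $w$ bands of two rows and $L$ blocks of two columns. Assign the nodes greedily to bands so that simultaneously active nodes get different bands. Call a pixel even or odd according to the sum of its coordinates. The even pixels of a band form a path of diagonal edges, and so do the odd pixels of a block.

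Node $i$ owns the even pixels of its band in the blocks where it is active. We join them by *heavy* edges, whose weight exceeds the sum of all coefficients $\gamma$.

If term $e$ is a unary term of $i$, place it on a pixel of $i$ in block $e$. If it is an edge $\{i,j\}$, give the odd pixels of block $e$ to $i$. Join them by heavy edges to each other and to an adjacent pixel of $i$. Join one of them to an adjacent pixel of $j$ with weight $\lambda_{ij}$. All remaining weights and unary terms are zero.

A labeling that cuts a heavy edge costs more than a constant labeling, so it is not a minimizer. In the Potts case, suppose a heavy edge has labels $a\ne b$ at its ends. Replacing $a$ by $b$ everywhere is both an expansion and a swap. It cuts no new edge and saves a heavy one, so it lowers the energy. ∎

### 5.2. Proof of Theorem 4

Let $\Lambda$ be the sum of all edge weights and rewards in the graph of Lemma 8. In both parts we add edges of weight $M$ from every $i\in U$ to $s$ and to $r$.

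List first the terms of $s$, $r$ and the inputs. Then list the remaining terms gate by gate, traversing the tree of copies depth first. The active nodes are $s$, $r$, the nodes of the inputs and constants, the nodes of the current copy, and $O(N)$ nodes of the tree. Lemma 9 thus applies with $w=N^{O(1)}$ and $L=2^{N/2}N^{O(1)}$.

We will have $k=\Theta(2^{N/2})$, $m=2^{N/2}N^{O(1)}$ and $B=N^{O(1)}$. Beating $k$ maxflows means running in time $2^{(1-\delta/2+o(1))N}$. It remains to show that the output reveals whether $C$ is satisfiable. Moves on the graph lift to moves on the grid, so by Lemma 9 we can argue on the graph.

**Part (a).** Use the labels $\{0,\dots,K\}$, and let $M=\Lambda+1$. Node $i\in U$ has reward $\beta_i^a$ for label $a$. Node $r$ has reward $\Lambda+M|U|+1$ for label 0. For each non-zero label, node $s$ has reward

$$\tau+M|U|+\sum_{i\in U}\beta_i^0-1\ \ge0.$$

Let $\mathbf 0$ be the all-zero labeling. If $x$ equals $a\ne0$ on a set $S$ with $s\in S$, $r\notin S$, and equals 0 elsewhere, then

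$$f(x)-f(\mathbf 0)=\Phi^a(S)-\tau+1.\tag{3}$$

Let $x$ be stable. Changing one node is both an expansion and a swap, so $x_r=0$. Moreover, $x_i\in\{0,x_s\}$ for all $i\in U$. Otherwise, changing $x_i$ to 0 would gain at least $M$ and lose at most $\Lambda$.

If $x_s=0$, then $x=\mathbf 0$. Every labeling in (3) is one expansion, and also one swap, away from $\mathbf 0$. Lemma 8 then gives $1-2C'(a)\ge0$ for all $a$, so $C$ is unsatisfiable.

If $x_s=a\ne0$, then $\mathbf 0$ is one move of either kind away from $x$. Hence $0\ge f(x)-f(\mathbf 0)\ge1-2C'(a)$, and $C$ is satisfiable.

**Part (b).** Use the labels $\{1,\dots,3K\}$, and let $M=3K\Lambda+1$. For each $a\in\{1,\dots,K\}$, node $i\in U$ has reward $\beta_i^a$ at label $3a$ and reward $\beta_i^0$ at label $3a-1$. Node $s$ has reward $M'$ at each label $3a$, and node $r$ has reward $M'$ at each label $3a-1$. Here $M'=M(6K|U|+1)$ exceeds the range of all other terms together. So a minimizer has $x_s=3a$ and $x_r=3b-1$ for some $a,b$.

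The edges of weight $M$ then cost at least $M|U|$. Equality holds exactly when $a=b$ and all $x_i\in\{3a-1,3a\}$. In any other case they cost at least $M$ more, which exceeds the range of the remaining terms. Up to a known constant, the minimum energy is therefore

$$\min_a\min_S\Phi^a(S)=\tau-2\max_aC'(a).\qquad∎$$

**Remark 1.** The bound in (a) is tight for these instances. A global minimizer is stable, so its energy is $f(\mathbf 0)$ or $f(\mathbf 0)-1$. One sweep of alpha expansion from $\mathbf 0$ reaches this value.

## 6. Unconditional bounds

We now prove Theorem 5. Let $T$ be the largest total number of non-terminal nodes queried in a run, so that the cost is $T/|V|$. For fixed coins, the answers form a prefix-free set of bit strings of length at most $T$. Hence, if $R$ choices of $\lambda$ require pairwise different outputs, then

$$2^T\ge(1-\varepsilon)R.\tag{4}$$

Parts (a) and (c) use the following graph. It has a node $t_a$ for each label, with unary term $(2n+1)[x\ne a]$, and $n=|V|-k$ free nodes with zero unary terms. Free node $i$ is joined to $t_a$ with a hidden weight $\lambda_{ia}\in[0,2]$.

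**Part (a).** Let each vector $(\lambda_{ia})_a$ be a unit vector or the all-ones vector. All minimizers are then unique. Node $i$ lies in $S_a$ exactly when its vector is the $a$-th unit vector. Apply (4) with $R=(k+1)^n$.

**Part (b).** Add to the scheme of Lemma 7 another $n$ nodes that compute arbitrary non-empty subsets of $\mathcal K$. The choice of subsets affects only the weights of the arcs entering these nodes, which lie in $[0,K]$. Choose the factors $\kappa_v$ of Lemma 6 as if all these weights were $K$. Then the graph and the unary terms do not depend on the subsets. Now (4) holds with $R=(2^K-1)^n$, where $n=|V|-O(K\log K)$ and $K=\Omega(\nu/B_0)$.

**Part (c).** A labeling has only $|V|\log_2k$ bits, so counting outputs is not enough.

In a stable labeling, $t_a$ has label $a$, and each free node has the label of one of its heaviest edges. Number the pairs $(i,a)$ with $a\ne1$ by $j=1,\dots,D$, where $D=(k-1)n$. Put $\lambda_{i1}=1$ and $\lambda_{ia}=1-z_j$. Let $Z_0=(\eta,\eta^2,\dots,\eta^D)$ for a small $\eta>0$, and obtain $Z_j$ from $Z_0$ by negating coordinate $j$. On $Z_0$ all free nodes must get label 1, while on $Z_j$ one of them must not. So the two runs differ with probability at least $1-2\varepsilon$.

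The *order* of an affine function $\alpha_0+\sum_j\alpha_jz_j$ is the least index with a non-zero coefficient, or $\infty$ if there is none. For small $\eta$, its sign at $Z_0$ is the sign of that coefficient. Its sign at $Z_j$ is the opposite if the order is $j$, and the same otherwise. For functions that are non-negative at $Z_0$, the order of a sum is the minimum of the orders.

Fix the coins. Each answer depends on the signs of finitely many affine functions, so the run on $Z_0$ is the same for all sufficiently small $\eta$. Consider one of its queries, with $n'$ nodes and answer $S$. Say that $j$ *departs* at this query if the run on $Z_j$ first receives a different answer here. We claim that for small $\eta$ at most $n'$ indices depart.

Let $\Delta_X$ be the capacity of the cut $X$ minus the capacity of $S$. Let $\mathcal F_j$ be the family of cuts $X$ for which $\Delta_X$ has order at least $j$. These families are nested and contain $S$. We have

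$$\Delta_X+\Delta_Y=\Delta_{X\cap Y}+\Delta_{X\cup Y}+c(X,Y),\tag{5}$$

where $c(X,Y)$ is the total capacity of the arcs between $X\setminus Y$ and $Y\setminus X$. All terms are non-negative at $Z_0$, so $\mathcal F_j$ is closed under union and intersection.

Suppose $j$ departs. Then some $\Delta_X$ changes sign and thus has order $j$, so $\mathcal F_{j+1}\ne\mathcal F_j$. No arc capacity has order $j$, because the query is legal on both $Z_0$ and $Z_j$. For $X,Y\in\mathcal F_j$, the term $c(X,Y)$ therefore has order greater than $j$. By (5), the coefficient $\mu(X)$ of $z_j$ in $\Delta_X$ is modular on $\mathcal F_j$.

It follows that on $\mathcal F_j$ the function $\mu$ is affine in the indicator vector of $X$. To see this, take a maximal chain $X_0\subset\dots\subset X_d$ in $\mathcal F_j$. For $X\in\mathcal F_j$, the set $(X\cap X_i)\cup X_{i-1}$ is either $X_i$ or $X_{i-1}$. By modularity, $\mu(X\cap X_i)-\mu(X\cap X_{i-1})$ equals $\mu(X_i)-\mu(X_{i-1})$ if $X$ contains $X_i\setminus X_{i-1}$, and equals 0 if $X$ avoids that set. Summing over $i$ gives an affine formula for $\mu(X)$.

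This affine function vanishes on $\mathcal F_{j+1}$ but not on all of $\mathcal F_j$. So the affine hull of the indicator vectors loses a dimension between $\mathcal F_j$ and $\mathcal F_{j+1}$. This can happen at most $n'$ times, which proves the claim.

Thus, for fixed coins and all sufficiently small $\eta$, at most $T$ of the runs on $Z_1,\dots,Z_D$ differ from the run on $Z_0$. Taking expectations and letting $\eta\to0$ gives $T\ge(1-2\varepsilon)D$ by bounded convergence. ∎

**Remark 2.** The instances in (a) and (c) are easy for an algorithm that reads the weights directly. Theorem 5 limits what can be achieved by designing better cut problems. Theorems 2(b) and 4 are conditional, but they cover all algorithms.

## 7. Conclusions

We have bounded the reach of the technique of [7] from both sides. It extends, at the price of one more maxflow, to Kovtun's method for all symmetric non-negative pairwise terms with zero diagonal. Under Hypothesis (C), it does not extend to distinct regularization parameters, to local minima of expansion or swap moves, or to non-convex unary terms on a chain. For the first two of these, the obstruction is unconditional in the black-box model.

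Our time bounds require compactly given unary terms: on a sparse graph, reading full tables already takes time proportional to $km$. They also use non-uniform weights with polylogarithmically many bits. We do not know whether Theorem 4 holds for uniform weights, or for 4-connected grids, where the crossings used in Lemma 9 are unavailable.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

[2] A. Abboud, R. Krauthgamer and O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. *STOC*, 2021.

[3] A. Abboud, V. Vassilevska Williams and H. Yu. Matching triangles and basing hardness on an extremely popular conjecture. *STOC*, 2015.

[4] Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *J. ACM*, 72(3), 2025.

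[6] L. M. Goldschlager, R. A. Shaw and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21, 1982.

[7] I. Gridchyn and V. Kolmogorov. Potts model, parametric maxflow and $k$-submodular functions. *ICCV*, 2013. arXiv:1310.1771.

[8] T. Ibaraki, A. V. Karzanov and H. Nagamochi. A fast algorithm for finding a maximum free multiflow in an inner Eulerian network and some generalizations. *Combinatorica*, 18, 1998.

[9] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10), 2003.

[10] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. *DAGM*, 2003.

[11] R. Krauthgamer and O. Trabelsi. Conditional lower bounds for all-pairs max-flow. *ICALP*, 2017. arXiv:1702.05805.

[12] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

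[13] V. Lempitsky, C. Rother and A. Blake. LogCut: efficient graph cut optimization for Markov random fields. *ICCV*, 2007.

[14] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. *FOCS*, 2020.

[15] A. Shekhovtsov and V. Hlaváč. On partial optimality by auxiliary submodular problems. arXiv:1109.1149, 2011.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[17] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.*, 42(3), 2013.

[18] A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM J. Comput.*, 9(2), 1980.
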